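\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A square-root law for positional information in mirror-symmetric nearest-neighbor chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cell with $Z$ available states could carry up to $\log_2 Z$ bits about its position. How much of this can local interactions deliver when the only cues sit at the boundaries? For long one-dimensional systems with short-range correlations, Romeo \emph{et al.} gave the bound $\log_2 Z-0.72$. We study homogeneous nearest-neighbor Gibbs chains whose transfer matrix is symmetric and positive semidefinite, a class that contains the ferromagnetic Ising and Potts models. In the long-chain limit we prove that the positional information is at most $\frac12\log_2 Z+0.53$, which improves the earlier bound for every $Z\ge6$. As $Z\to\infty$, the optimum over this class is $\frac12\log_2 Z+c_*+o(1)$, with $c_*\approx-0.461$ given in closed form. It is approached by an ordered sequence of domain walls that crowd toward the sources. If sources cut the chain into $k\le Z$ segments, the long-chain optimum is $\frac12\log_2(kZ)+O(1)$. Within this class, a number of sources proportional to $Z$ is therefore needed to come within a constant of $\log_2 Z$.
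\end{abstract}

\maketitle

\section{Introduction}

Cells in a developing tissue adopt fates that depend on where they are~\cite{wolpert}. The reliability of this dependence is measured by the positional information $\PI=I(X:F)$, the mutual information between the position $X$ of a randomly chosen cell and its fate $F$~\cite{dubuis}. With $Z$ fates, $\PI\le\log_2Z$. This ceiling can be reached if an external signal addresses each position separately. It is less clear what can be done when the signal acts only at the boundaries and has to be relayed between neighbors.

Hillenbrand, Gerland and Tka\v{c}ik optimized $\PI$ numerically in Ising-like chains with a few genes~\cite{hillenbrand}. Singh and Proesmans bounded it near equilibrium in boundary-driven lattice gases, in terms of the drive~\cite{singh}. The closest work to ours is that of Romeo \emph{et al.}~\cite{romeo}. For one-dimensional systems with short-range correlations and boundary sources, they give a bound that converges, as the number $N$ of sites grows, to
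\begin{equation}
\Pi^Z_\infty=\log_2Z-\frac1{2\ln2}. \label{eq:old}
\end{equation}
According to Eq.~\eqref{eq:old}, locality might cost less than one bit, however large $Z$ is. The Potts model that reaches this value in Ref.~\cite{romeo}, however, uses $Z$ sources. What is the true limit with two?

We answer this for \emph{local chains}: homogeneous nearest-neighbor Gibbs chains with a symmetric, positive semidefinite transfer matrix and arbitrary sources at the two ends (Sec.~\ref{sec:model}). Let $C_N(Z)$ be the supremum of $\PI$ over local chains with $N$ sites and $Z$ states. All couplings may be tuned with $N$.

\begin{theorem}\label{thm:main}
(a) For every $Z$,
\begin{equation}
\limsup_{N\to\infty}C_N(Z)\le\tfrac12\log_2Z+0.53\ \text{bits}. \label{eq:explicit}
\end{equation}
(b) As $Z\to\infty$, both $\liminf_N C_N(Z)$ and $\limsup_N C_N(Z)$ equal $\frac12\log_2Z+c_*+o(1)$ bits, where
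\begin{equation}
c_*=\frac12\log_2\frac{(1+q)\,e^{2-q}}{4\pi}\approx-0.461,\qquad q=\sqrt{\frac{\pi^2}{3}-3}. \label{eq:cstar}
\end{equation}
\end{theorem}

The effective number $2^{\PI}$ of distinguishable positions is thus of order $\sqrt Z$ at best. Equation~\eqref{eq:explicit} lies below Eq.~\eqref{eq:old} for all $Z\ge6$, by a margin that diverges with $Z$. We claim no improvement for $Z\le5$.

In Sec.~\ref{sec:ladder} we construct the chains that approach the optimum. Section~\ref{sec:upper} shows that no local chain does better. Section~\ref{sec:sources} treats additional sources and finite $N$.

Several of our ingredients are classical. The square root is a spatial relative of the theorem of Aldous and Shepp that a Markov timer with $Z$ phases has relative error at least $Z^{-1/2}$~\cite{aldous}. Our domains come from loop erasure~\cite{lawler}, and Lemma~\ref{lem:moment} is close to Miclo's description of absorption times of reversible chains~\cite{miclo}. We pass from Fisher information to mutual information following Stam and Efroimovich~\cite{stam,efroimovich}; see also Refs.~\cite{clarke,brunel}. The main new step is to show that a chain pinned at both ends gains nothing asymptotically by using the same states in several places.

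\section{Quantifying the capacity of a local chain}\label{sec:model}

\subsection{Local chains}

The sites are $0,\dots,M$, with $N=M+1$, and their states are $s_i\in\{1,\dots,Z\}$. A local chain is a probability law
\begin{equation}
p(s_0,\dots,s_M)\propto B(s_0,s_M)\prod_{i=1}^MT(s_{i-1},s_i), \label{eq:model}
\end{equation}
where $B$ and $T$ have nonnegative entries and $T$ is symmetric and positive semidefinite. The factor $B$ describes the sources. Symmetry of $T$ means that the bulk does not distinguish left from right. Ferromagnetic Ising and Potts chains in any uniform field are examples. The long-chain bounds also cover a ring with two antipodal sources, as in Ref.~\cite{romeo}: given the states at the sources, its two arcs are copies of one local chain.

A finite correlation length does not by itself limit $\PI$. An Ising antiferromagnet pinned at one end has a finite correlation length at each positive temperature, yet it encodes the parity of the site almost perfectly when cold~\cite{hillenbrand}. Positive semidefiniteness excludes such alternation. It can be dropped at a cost of one bit (Sec.~\ref{sec:implications}).

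\subsection{Positional information and Fisher information}

Let $X$ be uniform and independent of the configuration, and let $F=s_X$. With $p_i(s)=\Prob(s_i=s)$ and $P_s=\Prob(F=s)$,
\begin{equation}
\PI=\frac1N\sum_{i,s}p_i(s)\ln\frac{p_i(s)}{P_s}.
\end{equation}
We work in nats unless $\log_2$ is written. Because $X$ is independent of the end states, $I(X:F)\le I(X:F\,|\,s_0,s_M)$. In upper bounds we therefore take both ends to be pinned.

When $X$ is uniform on $[0,1]$ we have $I(X:F)=-h(X|F)$, where $h$ is differential entropy. We use Stam's inequality~\cite{stam}: a locally absolutely continuous probability density $g$ on $\mathbb R$ with $J(g)=\int g'^2/g<\infty$ satisfies
\begin{equation}
-h(g)\le\frac12\ln\frac{J(g)}{2\pi e}. \label{eq:stam}
\end{equation}

\section{Ordered domain walls set the attainable precision}\label{sec:ladder}

\subsection{Ladder model}

Fix a continuous function $\rho>0$ on $[0,1]$ with $\int\rho=1$. Divide $[0,1]$ into $Z$ consecutive intervals of equal $\rho$-mass, of lengths $\ell_1,\dots,\ell_Z$. The \emph{ladder} is the chain pinned at $s_0=1$ and $s_M=Z$, with
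\begin{equation}
T(j,j)=e^{-1/(M\ell_j)},\qquad T(j,j\pm1)=\varepsilon,
\end{equation}
and all other entries zero. For small $\varepsilon$ it is a local chain. As $\varepsilon\to0$, only the configurations that climb from $1$ to $Z$ through exactly $Z-1$ walls survive. The case $Z=2$, $\rho=1$ is the sawtooth profile of Ref.~\cite{romeo}.

The domains act like springs in series. The wall near $x$ is held by the springs on its left and by those on its right, and the two stiffnesses add. This suggests defining
\begin{equation}
V(x)=\int_0^x\frac{dy}{\rho(y)},\qquad R=V(1),\qquad
\Phi[\rho]=\frac12\int_0^1\ln\Big(\frac1{V(x)}+\frac1{R-V(x)}\Big)dx. \label{eq:Phi}
\end{equation}
In Appendix~\ref{app:ladder} we prove that, as $Z\to\infty$,
\begin{equation}
\liminf_{N\to\infty}C_N(Z)\ge\frac12\ln\frac Z{2\pi e}+\Phi[\rho]-o(1). \label{eq:lower}
\end{equation}

\subsection{Optimal density of walls}

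Equal spacing gives $\Phi=1$. It is better to crowd the walls toward the sources, where their fluctuations affect the rest of the pattern.

\begin{lemma}\label{lem:var}
If $\rho>0$ is measurable, $\int\rho\le1$ and $R<\infty$, then
\[
\Phi[\rho]\le\Phi_*\equiv\frac12\ln\frac{(1+q)e^{3-q}}2\approx1.0996 .
\]
Moreover, $\Phi_*$ is the supremum of $\Phi$ over continuous positive $\rho$ of unit mass.
\end{lemma}

The proof is in Appendix~\ref{app:var}. Since $\Phi_*-\frac12\ln(2\pi e)=c_*\ln2$, Eq.~\eqref{eq:lower} gives the lower bound in Theorem~\ref{thm:main}(b).

\section{No local chain asymptotically outperforms the ladder}\label{sec:upper}

\subsection{Domains in an arbitrary chain}

A general configuration can change state at almost every bond. It can nevertheless be described by fewer than $Z$ walls.

The \emph{left decomposition} of a string is defined as follows. The first \emph{domain} runs from the first site to the last occurrence of that site's state, which we call its \emph{root}. We remove this domain and repeat. The bonds between consecutive domains are \emph{walls}. A root never occurs to the right of its domain, so the roots are distinct and there are at most $Z$ domains. The \emph{right decomposition} is the mirror image of this procedure.

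Given the list of roots, a domain with root $a$ is any string from $a$ to $a$ within the set $S$ of states that are not earlier roots. If it has $m$ internal bonds, its total weight is
\begin{equation}
(T_S^m)_{aa}=\sum_\lambda c_\lambda\lambda^m,\qquad c_\lambda\ge0,\quad\lambda\ge0, \label{eq:spectral}
\end{equation}
by the spectral theorem for the principal submatrix $T_S$. Here $0^0=1$.

\begin{lemma}\label{lem:moment}
Fix $d$ roots $a_t$ and sets $S_t\ni a_t$, and let $w(u)=\sum_{m_1+\dots+m_d=u}\prod_t(T_{S_t}^{m_t})_{a_ta_t}$. Then $w(u)/\binom{u+d-1}{d-1}$ is the moment sequence of a positive measure on $[0,\infty)$. In particular it is log-convex.
\end{lemma}

\begin{proof}
Insert Eq.~\eqref{eq:spectral}. For $\theta$ uniform on the simplex, the Dirichlet integral gives
$\sum_{m_1+\dots+m_d=u}\prod_t\lambda_t^{m_t}=\binom{u+d-1}{d-1}\E\big(\sum_t\lambda_t\theta_t\big)^u$.
Log-convexity follows from the Cauchy--Schwarz inequality.
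\end{proof}

\subsection{An explicit bound for every number of states}\label{sec:explicit}

Take a sequence of pinned chains, with $M\to\infty$, whose $\PI$ tends to $\limsup_NC_N(Z)$. Their marginals are $p_i(s)\propto(T^i)_{s_0s}(T^{M-i})_{ss_M}$.

By Lemma~\ref{lem:moment}, $(T^i)_{s_0s}$ is a sum over $d\le Z$ of $\binom i{d-1}$ times a log-convex sequence. The ratio $\binom i{d-1}/\binom i{Z-1}$ is log-convex for $i\ge Z-1$, and log-convexity is preserved by sums and products. Hence
\[
M^{2(Z-1)}\,p_i(s)\Big/\Big[\tbinom i{Z-1}\tbinom{M-i}{Z-1}\Big]
\]
is log-convex for $Z-1\le i\le M-Z+1$. As functions of $x=i/M$, these sequences are convex and uniformly bounded on compact subsets of $(0,1)$, so they are uniformly Lipschitz there. Along a subsequence, $p_{\lfloor xM\rfloor}(s)$ therefore converges locally uniformly to a profile $p(x,s)$, and
\begin{equation}
p(x,s)\big/[x(1-x)]^{Z-1}\quad\text{is log-convex in }x. \label{eq:logconvex}
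\end{equation}
By bounded convergence, $\PI$ tends to the mutual information of this profile. Each $p(\cdot,s)$ is either positive or identically zero, and we omit the latter.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\omega(x)=[x^{-2}+(1-x)^{-2}]^{-1/2}$. Convex functions are twice differentiable almost everywhere, and $\sum_sp=1$. Thus Eq.~\eqref{eq:logconvex} gives, almost everywhere,
\[
\sum_s\frac{p'^2}p=-\sum_sp\,(\ln p)''\le\frac{Z-1}{\omega^2}.
\]
Change coordinates to $y(x)=\int_{1/2}^xdx'/\omega(x')$, which ranges over $\mathbb R$. Given $F=s$, the variable $y(X)$ has density $g_s=\omega p/P_s$. Using $\sum_sp'=0$,
\[
\sum_sP_sJ(g_s)=\int_0^1\sum_sp\Big(\omega\frac{p'}p+\omega'\Big)^2dx\le Z-1+\int_0^1\omega'^2dx\le Z,
\]
because $|\omega'|=\omega^3|x^{-3}-(1-x)^{-3}|\le1$. Also $h(y(X))=-\int_0^1\ln\omega\,dx=1+\pi/4$. Equation~\eqref{eq:stam} and Jensen's inequality give
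\[
I(X:F)\le\frac12\ln\frac Z{2\pi e}+1+\frac\pi4 ,
\]
which is less than $\frac12\log_2Z+0.529$ bits.
\end{proof}

\subsection{The sharp constant}\label{sec:sharp}

The preceding argument grants each position $Z$ walls on either side. For the sharp constant, all positions must share a single budget of $Z$ walls. The obstacle is that a chain can reuse a state in distant places and so build more walls than it has states.

Mirror symmetry removes this obstacle. The stretch between two occurrences of a state can be reflected without changing the weight, which makes positions within it ambiguous. We show that the ambiguity costs more than the extra walls gain.

\subsubsection{Boxes, cuts and the core}

We continue with the subsequence of Sec.~\ref{sec:explicit}. Place the $M$ bonds, in order, at $M$ independent uniform points of $[0,1]$, and identify the sites with the gaps. Let $X$ be uniform on $[0,1]$, and let $F$ be the state of the \emph{marked} site that contains it. Given $X=x$, the index of that site is binomial with parameters $(M,x)$. Hence $\Prob(F=s|X=x)\to p(x,s)$, and $-h(X|F)$ has the same limit as $\PI$.

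Fix an integer $K\ge8$ and put $\eta=K^{-2}$. Let $\zeta_0,\dots,\zeta_{K-1}$ be independent of each other and of everything else, with density $\varphi(\zeta)=\cos^2(\pi\zeta/2)$ on $[-1,1]$. Define a blurred position and a set of \emph{knots} by
\[
Y=X+\eta\zeta_0,\qquad c_0=0,\qquad c_i=\frac iK+\eta\zeta_i\ \ (0<i<K),\qquad c_K=1.
\]
Box $i$ is $(c_{i-1},c_i)$. Its length $t_i$ is within $2\eta$ of $1/K$. An interval is \emph{long} if it contains a box, and \emph{short} otherwise. Every interval of length at least $3/K$ is long.

\emph{Main domains.} Run the left decomposition of the whole chain. If it produces a long domain, stop after the first one, call that domain $I_a$ and its root $a$, and apply the right decomposition to the remaining sites. In either case, the resulting domains and walls are called \emph{main}. Their roots are distinct.

\emph{Cuts.} Consider the main domain containing $X$. Apply the left decomposition to its part ending at the marked site, and the right decomposition to its part starting at the marked site. This produces left and right \emph{inner} walls. The \emph{cuts} are the main walls, the inner walls and the point $X$. There are at most $3Z$ of them. Let $n_i$ be the number of cuts in box $i$. If $X$ lies in box $j$ with $3\le j\le K-2$, define the \emph{stiffness}
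\begin{equation}
\mathcal E=K^2\Big(\sum_{i\le j-2}\frac1{n_i}\Big)^{-1}+K^2\Big(\sum_{i\ge j+2}\frac1{n_i}\Big)^{-1}. \label{eq:stiff}
\end{equation}
The left or right term vanishes if one of its boxes has no cut. For the other four values of $j$, set $\mathcal E=3ZK^2$. In all cases $\mathcal E\le3ZK^2$.

\emph{The core.} Suppose $I_a$ exists. Take the rightmost main domain that is long or whose root occurs in $I_a$, and call its root $b$. It may be $I_a$ itself. The \emph{core} runs from the left end of $I_a$ to the right end of this domain. Let $I_b$ run from the first occurrence of $b$ in the core to the right end of the core. The definitions give three properties.
\begin{itemize}
\item[\textbf{C1}] The main domains outside the core are short, and their roots do not occur in the core.
\item[\textbf{C2}] Either $I_a$ and $I_b$ overlap and together cover the core, or they are disjoint and $I_b$ is the rightmost long main domain.
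\item[\textbf{C3}] Rearrange the sites of the core, keeping $a$ first and $b$ last. Let $I_a$ again end at the last $a$, and $I_b$ again start at the first $b$ of the core. If the new $I_a$ is long, and the new $I_b$ is long or overlaps it, then the new configuration has the same core interval.
\end{itemize}
Property \textbf{C3} holds because, by \textbf{C1}, the domains outside the core are unchanged. If there is no long domain, we take the core, $I_a$ and $I_b$ to be empty.

\subsubsection{Proof of the sharp bound}

The following estimates are proved in Appendices~\ref{app:stretch}--\ref{app:mirror}. The constants in $O(\cdot)$ are absolute. The first estimate bounds the fine precision by the stiffness.

\begin{lemma}[Stretching]\label{lem:stretch}
As $M\to\infty$ at fixed $Z$ and $K$,
\[
-h(X|F,Y)\le\frac12\E\ln\frac{\mathcal E+Z/K}{2\pi e}+O\Big(\frac1K+\frac{K^6}Z\Big)+o(1).
\]
\end{lemma}

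The second says that reusing states gains at most a factor of three in stiffness, and only on $I_a\cup I_b$.

\begin{lemma}[Wall budget]\label{lem:budget}
For almost every choice of states, bond positions and knots,
\[
\frac12\int_0^1\ln\frac{\mathcal E+Z/K}Z\,dX\le\Phi_*+\frac{\ln3}2\,|I_a\cup I_b|+O\Big(\frac{\ln K}K\Big).
\]
\end{lemma}

The third measures the ambiguity on the same set.

\begin{lemma}[Mirror ambiguity]\label{lem:mirror}
With $\gamma=\ln3-\frac23\ln2$,
\[
I(X:Y|F)\ge\gamma\,\Prob(X\in I_a\cup I_b)-O(1/K).
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
Write $-h(X|F)=-h(X|F,Y)-I(X:Y|F)$ and apply the three lemmas. Since $\gamma>0.63>\frac12\ln3$, the term proportional to $\Prob(X\in I_a\cup I_b)$ is nonpositive. Therefore
\[
\limsup_{N\to\infty}C_N(Z)\le\frac12\ln\frac Z{2\pi e}+\Phi_*+O\Big(\frac{\ln K}K+\frac{K^6}Z\Big).
\]
Take $K=\lceil Z^{1/7}\rceil$ and let $Z\to\infty$.
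\end{proof}

\section{Additional sources restore the missing bits}\label{sec:sources}

Now divide the $N$ sites into $k$ intervals, called segments. Each bond within a segment has weight $T$ as before. The factor $B$ becomes an arbitrary nonnegative function of the states at all segment ends. This includes a ring with $k$ point sources, since one bond next to each source can be absorbed into $B$.

\begin{theorem}\label{thm:sources}
For every such system with $T$ symmetric and positive semidefinite, and for all $N$, $Z$ and $k$,
\begin{equation}
\PI\le\frac12\log_2(kZ)+8+\frac{16kZ}N\log_2(2Z)\ \text{bits}. \label{eq:sources}
\end{equation}
For $k\le Z$, the value $\frac12\log_2(kZ)$ is attained up to an absolute constant as $N\to\infty$ through multiples of $k$.
\end{theorem}

\begin{proof}
For attainment, take $k$ equal segments and a block-diagonal $T$, and pin each segment within its own block of $\lfloor Z/k\rfloor$ states. The state identifies the segment, which gives $\log_2k$ bits. By Theorem~\ref{thm:main}(b), a further $\frac12\log_2(Z/k)-O(1)$ bits can be encoded within each segment.

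For the upper bound, pin all segment ends as in Sec.~\ref{sec:model}.

\emph{Sharing the states among segments.} Let $\nu$ be the segment containing $X$. Put $r_\nu(s)=\Prob(\nu|F=s)$, taken to be zero if $P_s=0$, and $Z_\nu=\sum_sr_\nu(s)$. Then $\sum_\nu Z_\nu\le Z$. For each $\nu$, rank the states by decreasing $r_\nu$. The \emph{class} of a state is the least power of two $m$ that is at least its rank. A state of class $m$ satisfies
\begin{equation}
r_\nu(s)\le\min(1,2Z_\nu/m). \label{eq:rank}
\end{equation}
Each class is less than $2Z$, and the classes sum to less than $4Z$.

\emph{Precision within a segment.} Let $F$ have class $m$, and let $U$ be the set of states of rank at most $m$. Scan the segment from its left end to $X$. Skip states outside $U$. On meeting a state of $U$, remove the domain that ends at its last occurrence up to $X$, and continue. This gives $d\le m$ domains, with $u$ internal bonds in total. Do the same from the right end, obtaining $u'$ internal bonds.

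Condition on $\nu$, $F$, the roots and the skipped strings. Then $u+u'$ and $X-u$ are fixed, and $u$ has law $g(u)\propto w(u)\tilde w(u')$, with $w$ and $\tilde w$ as in Lemma~\ref{lem:moment}. That lemma gives, for integers $0\le t\le u$,
\[
w(u-t)w(u+t)\ge w(u)^2\prod_{j=1}^{d-1}\Big(1-\frac{t^2}{(u+j)^2}\Big)\ge w(u)^2\Big(1-\frac{mt^2}{(u+1)^2}\Big).
\]
Put $u_*=\min(u,u')+1$. For $1\le t\le u_*/\sqrt{2m}$ we obtain $g(u-t)g(u+t)\ge g(u)^2/4$, and hence $g(u-t)+g(u+t)\ge g(u)$. Summing over $t$ gives $g(u)\le\sqrt{2m}/u_*$. Now $\PI=\ln N-H(\nu|F)-H(X|F,\nu)$, and conditioning lowers entropy. With Eq.~\eqref{eq:rank},
\begin{equation}
\PI\le\E\ln\frac{Nb_{\nu m}}{u_*},\qquad b_{\nu m}=\sqrt{2m}\,\min(1,2Z_\nu/m). \label{eq:b}
\end{equation}

\emph{Averaging over positions.} Fix a configuration, and suppose segment $\nu$ has $n=n_{\nu m}$ sites of class $m$. For such a site, let $A$ be its index among them, counted from whichever end gives the smaller value. Every site with a state in $U$ lies in a domain, so $u_*\ge A-m+1$. Thus $u_*\ge A/2$ when $A\ge2m$. Fewer than $4m$ sites have $A<2m$, and they satisfy $u_*\ge A/(2m)$. Since $\prod A\ge n!/2^n\ge(n/2e)^n$, the sum of $\ln(N/u_*)$ over these $n$ sites is at most $n\ln(4eN/n)+4m\ln m$.

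Jensen's inequality with weights $n_{\nu m}/N$ now turns Eq.~\eqref{eq:b} into
\[
\PI\le\ln\Big(4e\sum_{\nu,m}b_{\nu m}\Big)+\frac{16kZ}N\ln(2Z).
\]
Splitting at $m=2Z_\nu$ and summing two geometric series gives $\sum_mb_{\nu m}\le14\sqrt{Z_\nu}$. Finally, $\sum_\nu\sqrt{Z_\nu}\le\sqrt{kZ}$ and $56e<2^8$.
\end{proof}

The case $k=1$ is a finite-size counterpart of Eq.~\eqref{eq:explicit}. At the other extreme, Eq.~\eqref{eq:sources} shows that a long system of this kind can reach the value~\eqref{eq:old} only if $k$ is at least a constant multiple of $Z$.

\section{Implications for patterning systems}\label{sec:implications}

Each additional bit asymptotically requires four times as many states. The gap genes of the fly embryo carry about four bits~\cite{dubuis}. Equation~\eqref{eq:old} would allow four bits with $Z=27$, whereas Eq.~\eqref{eq:explicit} shows that a local chain needs $Z\ge123$ in the long-chain limit. If the fate is a noisy readout of an internal state, the upper bounds still hold by data processing, with $Z$ the number of internal states.

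If $T$ is symmetric but not positive semidefinite, the even sites form a local chain with transfer matrix $T^2$, and so do the odd sites. Revealing the parity of $X$ supplies at most one bit. Hence every homogeneous mirror-symmetric nearest-neighbor chain with boundary sources satisfies $\PI\le\frac12\log_2Z+1.53$ bits in the long-chain limit.

The bound also gives an area law. Consider a ferromagnetic $z$-state Potts bar with $A$ sites per cross section and sources on its end faces. Its layers form a local chain with $Z=z^A$. As the length diverges at fixed $A$, an entire layer carries at most $\frac A2\log_2z+0.53$ bits about its axial position.

\section{Conclusion}

For long nearest-neighbor chains with a symmetric, positive semidefinite transfer matrix and boundary sources, we have determined the largest positional information up to an error that vanishes as $Z\to\infty$. It is half of $\log_2Z$ plus the constant~\eqref{eq:cstar}. The proof uses the Gibbs form~\eqref{eq:model} and its mirror symmetry. It does not cover polar couplings, general interactions of longer range, or nonequilibrium models such as the diffusive Ising model of Ref.~\cite{romeo}. We have also not determined the exact optimum at fixed $Z$.

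\appendix

\section{Positional information of the ladder}\label{app:ladder}

Let $\varepsilon\to0$ and then $M\to\infty$. The rescaled domain lengths converge in law to independent exponentials $\tau_j$ with means $\ell_j$, conditioned on $\sum_j\tau_j=1$. Mutual information is lower semicontinuous under weak convergence, so it suffices to bound it in this limit.

Let $f_j$ be the unconditioned density of $\tau_1+\dots+\tau_j$, and $g_j$ that of $\tau_j+\dots+\tau_Z$. Splitting domain $j$ at $x$ shows that $(X,F)$ has density
\begin{equation}
p(x,j)=\ell_j\,f_j(x)\,\frac{g_j(1-x)}{f_Z(1)}. \label{eq:bridge}
\end{equation}
All $\ell_j$ are of order $1/Z$, with constants depending on $\rho$. The densities $f_j$ and $g_j$ have means $x_j=\ell_1+\dots+\ell_j$ and $1-x_j+\ell_j$. Their variances are, uniformly in $j$,
\[
\alpha_j=\frac{V(x_j)+o(1)}Z,\qquad\beta_j=\frac{R-V(x_j)+o(1)}Z .
\]

A standardized sum of at least $Z/2$ of the $\tau_i$ is asymptotically normal, and its characteristic function is bounded by $(1+ct^2/Z)^{-Z/4}$ for some $c>0$. By Fourier inversion and dominated convergence, its density converges uniformly. Thus, uniformly in $x$ and in $j\le Z/2$,
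\[
\frac{g_j(1-x)}{f_Z(1)}=\sqrt{\frac{\alpha_j+\beta_j}{\beta_j}}\;e^{-(x-x_j)^2/2\beta_j}+o(1).
\]
Insert this in Eq.~\eqref{eq:bridge}, and let $e_j=\E[(X-x_j)^2|F=j]$. Since $\alpha_j=O(1/Z)$, we find that $P_j$ is of order $1/Z$ and $e_j=O(1/Z)$. For $j\ge\delta Z$, with $\delta>0$ fixed, the central limit theorem for $f_j$ also gives
\[
P_j=(1+o(1))\,\ell_j,\qquad e_j=(1+o(1))\frac{\alpha_j\beta_j}{\alpha_j+\beta_j}.
\]
The case $j>Z/2$ is symmetric. A Gaussian maximizes entropy at given second moment, so
\[
I(X:F)\ge-\frac12\sum_jP_j\ln(2\pi e\,e_j)=\frac12\ln\frac Z{2\pi e}-\frac12\sum_jP_j\ln(Ze_j).
\]
In the last term, the indices within $\delta Z$ of an end contribute at least $-O(\delta)$. The others form a Riemann sum for Eq.~\eqref{eq:Phi}. Letting $Z\to\infty$ and then $\delta\to0$ proves Eq.~\eqref{eq:lower}.

\section{Optimizing the density of walls}\label{app:var}

We prove Lemma~\ref{lem:var}. Use the coordinate $v=V(x)/R$, and put $f(v)=dx/dv=R\rho$ and $L(v)=-\ln[v(1-v)]$. With integrals over $v\in(0,1)$,
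\[
\int f=1,\qquad\int f^2\le R,\qquad2\Phi=\int fL-\ln R .
\]
The function $L$ has mean $2$ and variance $\sigma^2=4-\pi^2/3=1-q^2$.

Suppose first that $R\le8$, and set $t=\sqrt{R-1}$. By Cauchy--Schwarz, $2\Phi\le2+\sigma t-\ln(1+t^2)$. The right side increases up to $t=(1-q)/\sigma$, where it equals $2\Phi_*>2.199$. It then has a single local minimum, and at $t=\sqrt7$ it is less than $2.16$. Hence $\Phi\le\Phi_*$.

Suppose next that $R>8$. For $y\ge\ln8$, the set $\{L>y\}$ has measure $1-\sqrt{1-4e^{-y}}\le4e^{-y}/(1+2^{-1/2})$. Therefore
\[
2\Phi\le\int f\,(L-\ln R)_+\le\Big(R\int(L-\ln R)_+^2\Big)^{1/2}\le\Big(\frac8{1+2^{-1/2}}\Big)^{1/2}<2.17 .
\]

Finally, $f_*=1+(L-2)/(1+q)$ is positive and has $\int f_*=1$, $\int f_*L=3-q$ and $\int f_*^2=2/(1+q)$. It therefore gives the value $\Phi_*$. Its normalized truncations $f$ are continuous and converge to it in $L^2$. Each of them arises from a continuous positive $\rho$ of unit mass, namely $\rho(x(v))=f(v)/\int f^2$ with $x(v)=\int_0^vf$. \qed

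\section{Stretching the domains}\label{app:stretch}

We prove Lemma~\ref{lem:stretch} by revealing everything except one parameter, which stretches the boxes on one side of $X$ and compresses those on the other.

\subsection{Law of the cuts}

The \emph{type} of a marked configuration records the roots of the main domains, which of them is $I_a$ (if any), which contains $X$, and the two lists of inner roots. The type determines $F$, which is the last inner root on either side.

The cuts divide $[0,1]$ into pieces, of lengths $\tau_l$. Piece $l$ carries a string from its root $a_l$ to $a_l$, within a set $S_l$ fixed by the type. This set excludes the roots of the main domains extracted before the one containing the piece. For an inner piece it also excludes the earlier inner roots on the same side. Conversely, any such strings form a marked configuration of the given type, provided that the appropriate main domains are long or short. That condition depends only on the order in which cuts and knots occur.

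Suppose piece $l$ has $m_l$ internal bonds. Summing over its states and integrating over the positions of these bonds gives $(T_{S_l}^{m_l})_{a_la_l}\tau_l^{m_l}/m_l!$. The weights of the walls depend only on the type. Expand each factor by Eq.~\eqref{eq:spectral}, and regard the eigenvalue $\lambda_l$ chosen for each piece as an additional random variable. The total $M'=\sum_lm_l\ge M-3Z$ is fixed by the type. By the multinomial theorem, summing over the $m_l$ leaves a weight proportional to $\Lambda^{M'}$, where $\Lambda=\sum_l\lambda_l\tau_l>0$.

Now reveal the type, the $\lambda_l$, the order of cuts and knots, the relative position of each cut within its box, and $Y$. The cuts become affine functions of the knots $c=(c_1,\dots,c_{K-1})$. Including the Jacobian $\prod_it_i^{n_i}$, the conditional density of $c$ is proportional to
\begin{equation}
\Lambda^{M'}e^{-U},\qquad U=-\sum_{i=1}^Kn_i\ln t_i-\sum_{i=0}^{K-1}\ln\varphi(\zeta_i). \label{eq:knots}
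\end{equation}
Here $\Lambda$, the $t_i$ and the $\zeta_i$, including $\zeta_0=(Y-X)/\eta$, are affine in $c$.

\subsection{Fisher information along a stretch}

Choose displacements $\xi_i\in[0,1]$ of the knots, with $\xi_0=\xi_K=0$, and write $\Delta_i=\xi_i-\xi_{i-1}$. If $3\le j\le K-2$, take $\Delta_i\propto1/n_i$ with sum $1$ over $i\le j-2$, and $\Delta_i\propto-1/n_i$ with sum $-1$ over $i\ge j+2$. The other three increments are zero. If a side has a box without cuts, put its whole increment in the first such box. For the remaining $j$, take $\xi_i=1$ at all interior knots. In all cases,
\begin{equation}
K^2\sum_in_i\Delta_i^2\le\mathcal E . \label{eq:energy}
\end{equation}

Reveal also the line $c+\mathbb R\xi$, and let $W$ denote all the revealed data. One parameter $\theta$ remains, with $dc/d\theta=\xi$. The speed $dX/d\theta$ equals $1$ unless $j\in\{1,K\}$. In those boxes it is the relative distance of $X$ from the end of the chain, which is uniformly distributed. Since $W$ determines $F$ and $Y$,
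\begin{equation}
-h(X|F,Y)\le-h(X|W)=-h(\theta|W)+O(1/K). \label{eq:theta}
\end{equation}

The conditional density $g$ of $\theta$ is the normalized restriction of Eq.~\eqref{eq:knots} to the line. It is supported on an interval, at each end of which a factor $\varphi$ vanishes quadratically. So $J=J(g)$ is finite, and integration by parts has no boundary terms. Put $\chi=M'\Lambda'/\Lambda$, with primes denoting $d/d\theta$. Then $(\ln g)'=\chi-U'$ and $(\ln g)''=-U''-\chi^2/M'$. With expectations conditional on $W$,
\[
J=\E(\chi-U')^2=\E U''+\frac{\E\chi^2}{M'}\le\E U''+\frac{2J+2\E U'^2}{M'} .
\]

Let $Q=\sum_i\sec^2(\pi\zeta_i/2)$, whose unconditional mean is $2K$. Since $|\zeta_i'|\le1/\eta$, Eq.~\eqref{eq:energy} gives
\[
U''\le(1+O(1/K))\,\mathcal E+\frac{\pi^2Q}{2\eta^2},\qquad U'^2\le C_{K,Z}\,Q,
\]
where $C_{K,Z}$ does not depend on $M$. Hence $J\le(1+O(1/K))\mathcal E+G$, where $G\ge0$ has unconditional mean at most $\pi^2K^5+o(1)$. It follows that
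\[
\ln J\le\ln(\mathcal E+Z/K)+O(1/K)+KG/Z .
\]
Equations~\eqref{eq:stam} and~\eqref{eq:theta} now give the lemma. \qed

\section{A common budget of walls}\label{app:budget}

We prove Lemma~\ref{lem:budget}. Everything except $X$ is fixed, and $j$ denotes the box of $X$. If the core is nonempty, let $D$ be the rightmost long main domain. It lies in the core.

\subsection{Inner walls independent of the marked point}

Let $j_*$ be the last box containing a point $x_*\in I_a$ such that, for $X=x_*$, every box $i\le j_*-2$ has a cut. Let $\mathcal W_L$ be the set of left inner walls for $x_*$. If there is no such point, take $j_*=0$ and $\mathcal W_L=\emptyset$.

Let $X\in I_a$, with $3\le j\le K-2$. If $j>j_*$, the left term of Eq.~\eqref{eq:stiff} vanishes. If $j<j_*$, then box $j-1$ contains a cut for $x_*$, and there are two cases.
\begin{itemize}
\item If that cut is a main wall, it lies at or before the left end of $I_a$. The boxes $i\le j-2$ then contain no inner walls.
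\item If it is an inner wall, the inner roots preceding it do not recur between it and $x_*$. The left decompositions for $X$ and for $x_*$ then agree up to that wall.
\end{itemize}
So for $j\ne j_*$, the left term either vanishes or counts only main walls and walls of $\mathcal W_L$. The mirror construction in $D$ gives a set $\mathcal W_R$ with the same property for the right term, for all $X\in D$ outside one box.

\subsection{Weights}

Give weight $1/3$ to each main wall in the interior of the core, to each wall of $\mathcal W_L$ and to each wall of $\mathcal W_R$. Give weight $1$ to every other main wall. Let $r_i$ be the total weight in box $i$.

If $z$ main domains lie outside the core, at most $z$ walls have weight $1$. By \textbf{C1}, at most $Z-z$ states occur in the core. Each of the three families of weight $1/3$ separates domains with distinct roots in the core, so it has at most $Z-z$ members. Thus $\sum_ir_i\le Z$.

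Let $\mathcal E_r$ be the expression~\eqref{eq:stiff} with $r_i$ in place of $n_i$. Discard the four extreme boxes, the two boxes excluded above, and all boxes within two boxes of an endpoint of $I_a$ or $D$. This removes $O(1)$ boxes. We claim that elsewhere
\begin{equation}
\mathcal E\le\kappa\,\mathcal E_r,\qquad\text{where }\kappa=3\text{ on }I_a\cup I_b\text{ and }\kappa=1\text{ otherwise}. \label{eq:compare}
\end{equation}

We use two facts. If $X$ lies in a short main domain, that domain is contained in boxes $j-1,j,j+1$, so only main walls count. If $I_a$ or $D$ lies entirely on one side of $X$, it contains a box without cuts, and the term for that side vanishes. The possible positions of $X$ are as follows.
\begin{itemize}
\item If the core is empty, only walls of weight $1$ count.
\item If $X$ is outside a nonempty core, the term facing the core vanishes. The other term counts only walls of weight $1$.
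\item If $X$ is in the core, the left term vanishes unless $X\in I_a$. The right term vanishes unless $X\in D$ or $X$ lies in a short domain to the right of $D$. A nonvanishing term therefore counts only weighted walls, and its boxes satisfy $n_i\le3r_i$.
\item If $X$ is in the core but outside $I_a\cup I_b$, then by \textbf{C2} it lies between $I_a$ and $D=I_b$. In that case $\mathcal E=0$.
\end{itemize}
This proves Eq.~\eqref{eq:compare}.

\subsection{Comparison with a ladder}

Set $\rho=Kr_i/Z+1/K$ on $((i-1)/K,i/K)$. Then $1/K\le\rho\le K+1$ and $\int\rho\le1+1/K$. After rescaling $\rho$, Lemma~\ref{lem:var} gives $\Phi[\rho]\le\Phi_*+O(1/K)$.

Write $V_i=V(i/K)$ and $\bar V_i=R-V_i$. For $0<i<K$ these lie between $1/[K(K+1)]$ and $K$. The map $(r_i)\mapsto(\sum_i1/r_i)^{-1}$ is concave and homogeneous of degree one, hence superadditive. Adding $Z/K^2$ to each $r_i$ therefore raises $\mathcal E_r$ by at least $Z/K$. So, for any $x\in((j-1)/K,j/K)$,
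\[
\frac{\mathcal E+Z/K}{\kappa Z}\le\frac1{V_{j-2}}+\frac1{\bar V_{j+1}}
\le\frac{V_j}{V_{j-2}}\,\frac{\bar V_{j-1}}{\bar V_{j+1}}\Big(\frac1{V(x)}+\frac1{R-V(x)}\Big).
\]
Take logarithms and integrate over $X$. The first two expressions have logarithms $O(\ln K)$. Hence the discarded boxes, and the replacement of each $t_j$ by $1/K$, cost $O(K^{-1}\ln K)$. The logarithms of the two ratios telescope over $3\le j\le K-2$ to $O(\ln K)$, and they enter with weight $1/K$. Finally, the integrand of $\Phi$ is at least $-\frac12\ln K$, so completing the integral over $x$ to $[0,1]$ costs $O(K^{-1}\ln K)$. The lemma follows. \qed

\section{Ambiguity created by reflections}\label{app:mirror}

We prove Lemma~\ref{lem:mirror}. Fix the knots. Let $\mathsf R_a$ reflect the interval $I_a$, together with its bonds, its states and the point $X$ if it lies inside. Define $\mathsf R_b$ in the same way for $I_b$. Each of these intervals begins and ends in one and the same state, $T$ is symmetric, and the gap lengths are exchangeable. Both maps therefore preserve the probability density, and they preserve $F$.

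We collect the marked configurations with $X\in I_a\cup I_b$ into groups.
\begin{enumerate}
\item If $I_a$ and $I_b$ are disjoint, reflect the one that contains $X$. By \textbf{C3} both intervals are unchanged, so this pairs up the configurations.
\item If they overlap and $X\in I_a$, apply $\mathsf R_a$. The state $b$ still occurs in $I_a$. By \textbf{C3} the core and $I_a$ are unchanged, so this is again a pairing.
\item If they overlap, $X\in I_b\setminus I_a$ and $|I_b\setminus I_a|\ge3/K$, apply $\mathsf R_b$. The image of $I_b\setminus I_a$ is followed by an occurrence of $a$. The new $I_a$ therefore contains this image, so it is long and contains $X$. By \textbf{C3} the core and $I_b$ are unchanged. The result is a configuration of kind~2, from which the original is recovered by $\mathsf R_b$. Attach the original to the pair that contains its image.
\end{enumerate}
The configurations with $X\in I_a\cup I_b$ that are left over have probability at most $3/K$. We treat them, and all other configurations, as singletons.

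Each member of a pair receives at most one attachment, so the nontrivial groups have two, three or four members. These members are related by measure-preserving maps, and hence are equally likely given the group. Color them by the parity of the number of reflections that separate them from a fixed member. The colors occur in the ratio $1{:}1$, $1{:}2$ or $2{:}2$. The entropy of the color is therefore at least that of $(1/3,2/3)$, which is $\gamma$.

Members of opposite colors are related by $\mathsf R_a$, $\mathsf R_b$ or $\mathsf R_b\mathsf R_a\mathsf R_b$. Each of these words sends $X$ to $x_0-X$, where $x_0$ depends only on the unmarked configuration. So each word moves $X$ by at most $2\eta$ with probability at most $2\eta$. Outside a set of groups of total probability $O(\eta)$, positions of opposite colors thus differ by more than $2\eta$. In those groups $Y$ determines the color.

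Let $\Gamma$ record the knots and the group. We have shown that
\[
I(X:Y|\Gamma)\ge\gamma\,\Prob(X\in I_a\cup I_b)-O(1/K).
\]
The state $F$ is a function of $\Gamma$, and $\zeta_0$ is independent of $(X,\Gamma)$. Therefore
\[
I(X:Y|F)=h(Y|F)-h(\eta\zeta_0)\ge h(Y|\Gamma)-h(\eta\zeta_0)=I(X:Y|\Gamma),
\]
which proves the lemma. \qed

\end{document}
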